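# Delayed Learning under Actual GRPO Updates: An Exact Cost Threshold Independent of the Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with verifiable rewards (RLVR), a policy that regresses also loses access to the feedback that would repair it. Anonymous (2027) derived an exact moment threshold for the resulting rollout cost, assuming that the signs of the updates follow a prescribed Markov chain. We prove such a threshold for the training algorithm itself. The policy is a two-parameter softmax on two jointly solvable prompts, trained by group relative policy optimization (GRPO) with SGD, momentum, or Adam. It reaches its accuracy target almost surely and uses a light-tailed number of informative batches. Its rollout cost nevertheless has a tail of exact order $t^{-\xi}$. The exponent is explicit and can take any positive value. For SGD and momentum it does not depend on the learning rate, group size, batch size, or advantage normalization, and the mean is infinite on an open set of features. Adam strictly lowers the exponent. Finally, we prove that SGD on a single prompt cannot produce this separation for any finite log-linear policy.

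## 1 Introduction

Does ordinary policy-gradient training ever incur an infinite expected cost on a prompt that it is certain to solve? Anonymous (2027) gives a reason to expect so. In that paper's main model, each informative group moves the success log-odds by $\pm\delta$, and informative groups arrive at a rate of order $p^\alpha$. The signs form a Markov chain with favorable frequency $q$ and persistence $\rho$. Theorem 4 of that paper shows that the time $T_\star$ to a fixed accuracy has a finite $r$th moment exactly when $r<\xi_\rho$, where

$$\xi_\rho=\frac1{\alpha\delta}\log\frac{q+\rho(1-q)}{1-q+\rho q}.\tag{1}$$

The number of informative groups, in contrast, has an exponential tail.

Two features limit what this says about training. First, the signs are an input to the model and are not derived from a policy or an optimizer. The paper's policy-gradient example with signed updates is analyzed for one step only. Second, (1) is proportional to $1/\delta$, so a small enough step always restores a finite mean.

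We remove the first limitation and find that the second does not carry over to actual training. Our mechanism is a race between two rare kinds of feedback: failures on a nearly solved prompt and successes on a hard one. Each kind of update makes the other relatively less likely. A long race suppresses the one answer through which the hard prompt can recover if it loses. Halving the learning rate doubles the number of updates needed to do a given amount of damage, but it also halves the reinforcement per update. These two effects cancel exactly in the tail exponent.

Our contributions are the following.

- **An exact threshold for actual updates.** We prove almost-sure activation, a light-tailed feedback count, and the exact moment threshold for sampled GRPO. Optimizer steps on uninformative batches are retained.
- **Persistence under tuning.** One fixed problem has infinite mean cost at every learning rate, group size, and batch size. On another, replacing SGD by Adam turns a finite mean into an infinite one.
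- **Tails up to constant factors.** We determine the tail up to constants, where the earlier theorem determines its logarithm. The argument also gives this refinement for the Markov sign model.
- **A single-prompt obstruction.** Under SGD on one prompt, rollout cost and feedback count have the same moment threshold. As a consequence, the one-step example of Anonymous (2027) has a total cost with all moments finite.

## 2 Related Work

**Recovery costs in RLVR.** Besides Anonymous (2027), the closest work is He et al. (2026). They show that sampled group updates can permanently lose a solvable prompt, and they find the sharp margin that excludes this when each prompt has one correct answer. They also report a two-prompt example at the critical margin whose mean recovery time is infinite for groups of size 2 and finite for groups of size 16. An infinite mean under actual updates therefore already appears there, at a critical geometry and depending on the size of the jumps. Their updates have no optimizer memory. Our power law holds on an open set of geometries, has an exponent free of the step size, and extends to momentum and Adam.

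**Interference and stochastic policy gradients.** Schaul et al. (2019) explain plateaus through winner-take-all dynamics created by interference and on-policy sampling. Our race is an instance of that mechanism. Baudry et al. (2025) show that softmax bandit learning has polynomial regret when the learning rate is too large. The heavy tail studied here is present at all learning rates.

**Probability foundations.** Power laws for exponential functionals go back to Kesten (1973) and Goldie (1991), with Markov dependence treated by Roitershtein (2007). In the rare-feedback limit, our race is an urn with exponential reinforcement. Rubin's embedding (Davis, 1990) gives the tail of the losing color in reinforced urns (Oliveira, 2009; Gottfried & Grosskinsky, 2024). Our harmonic function is the prefactor in Theorem 3.1 of the latter paper. The additional work is to keep the exact exponent in the presence of a third feedback source, simultaneous feedback, and optimizer memory. The single-prompt result uses a chain-rule argument familiar from subgradient flows (Davis et al., 2020) and is related in spirit to the perceptron cycling theorem (Block & Levin, 1970).

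## 3 Problem Formulation

**The training rule.** At attempt $n=0,1,\dots$, the learner draws $B\ge1$ prompts independently and samples $K\ge2$ independent responses to each from $\pi_{w_n}$. A group with $k$ correct responses is *mixed* if $0<k<K$. It then contributes

$$\omega_k(\bar s_+-\bar s_-),\tag{2}$$

where $\bar s_\pm$ are the mean scores $\nabla_w\log\pi_w$ of its correct and incorrect responses. Other groups contribute zero. The gradient $G_n$ is the average of the $B$ contributions.

The weights $\omega_k>0$ are arbitrary. On-policy GRPO (Shao et al., 2024) has $\omega_k=\sqrt{k(K-k)}/K$, and Dr. GRPO (Liu et al., 2025) has $\omega_k=k(K-k)/K^2$. We use no divergence penalty or length normalization.

**The two-prompt policy.** Let $w=(x,y)$ and fix $a\ge0$, $b>1$, $\kappa>0$. Each prompt has a softmax over the following logits.

| Prompt | Sampling probability | Correct answers | Incorrect answer |
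|---|---|---|---|
| Background | $1-\mu$ | $x$ | $0$ |
| Target | $\mu\in(0,1)$ | answer 1: $y-bx$; answer 2: $ax-\kappa y$ | $0$ |

Both success probabilities tend to one as $x\to\infty$ and $y\to-\infty$, so the prompts are jointly solvable.

Call a response *exceptional* if it is a background failure (type 0) or target answer $i\in\{1,2\}$ (type $i$). A *singleton of type $i$* is an attempt whose only exceptional response has type $i$. Singletons of types 0 and 1 have gradients $\omega_{K-1}(1,0)/B$ and $\omega_1(-b,1)/B$.

**The optimizer.** The optimizer is a deterministic function of the gradient history and steps at every attempt. We require constants $c,C>0$ and $\beta\in(0,1)$ with two properties.

- **(O1)** We have $w_{n+1}-w_n=\sum_{k\le n}\Omega_{n,k}G_k$. The matrices $\Omega_{n,k}$ are diagonal, may depend on $G_0,\dots,G_n$, and have entries in $[0,C\beta^{n-k}]$. The diagonal entries of $\Omega_{n,n}$ are at least $c$.
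- **(O2)** For $i\in\{0,1\}$ there is a vector $s_i$ as follows. If attempt $k\ge\ell$ is a singleton of type $i$, and the $\ell$ preceding gradients and all later gradients vanish, then $|w_\infty-w_k-s_i|\le C\beta^\ell$.

By (O1), $s_0=(\delta_0,0)$ and $s_1=\delta_1(-\gamma,1)$ with $\delta_0,\delta_1,\gamma>0$. Only the slope $\gamma$ will affect the exponent.

Appendix B.1 verifies both properties for the standard optimizers at any constant learning rate $\eta>0$. SGD and heavy-ball momentum have $\gamma=b$. Adam (Kingma & Ba, 2015), with bias correction, $\beta_1,\beta_2\in[0,1)$, and stabilizer $\epsilon_{\rm A}>0$, has

$$\gamma=\frac{\Psi(b\omega_1/B)}{\Psi(\omega_1/B)}\in(1,b),\qquad \Psi(g)=\sum_{i\ge0}\frac{(1-\beta_1)\beta_1^i\,g}{\sqrt{(1-\beta_2)\beta_2^i}\,|g|+\epsilon_{\rm A}}.\tag{3}$$

**What is counted?** Let $p(w)$ be the success probability on the target prompt. Fix $w_0$ and $p_\star$ with $\varepsilon=p(w_0)<p_\star<1$. The activation time is

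$$T_\star=\inf\{n:p(w_n)\ge p_\star\},$$

and the rollout cost is $BKT_\star$. A *feedback event* is an attempt containing a mixed group on either prompt. Let $t_j$ count the attempts through the $j$th event, with $t_0=0$, and put $N=\inf\{j:t_j\ge T_\star\}$. The number of feedback events before activation is $N$ or $N-1$.

## 4 Main Results

We first state the threshold and its consequences. We then isolate the step that converts regressions into cost, and finally show why the second prompt is needed.

### 4.1 An exact threshold for sampled training

**Theorem 1 (Activation threshold under actual updates).** *Train the two-prompt policy by (2) with an optimizer satisfying (O1) and (O2).*

*(i) Suppose $\kappa(b-1)>1+a$. If $a>0$, suppose also that $\varepsilon\le\varepsilon_0$, for a constant $\varepsilon_0>0$ depending on the fixed data other than $w_0$. Define*

$$\xi=\frac{(1+a)\,\bigl(1+(b-1)\gamma\bigr)}{\kappa}.\tag{4}$$

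*Then $T_\star<\infty$ almost surely, and there are $c,C>0$ such that, for all $n,t\ge1$,*

$$\mathbb P(N>n)\le Ce^{-cn},\qquad c\,t^{-\xi}\le\mathbb P(T_\star>t)\le C\,t^{-\xi}.\tag{5}$$

*In particular, for $r>0$, $\mathbb ET_\star^r<\infty$ if and only if $r<\xi$.*

*(ii) If $a=0$ and $\kappa(b-1)<1$, then $\mathbb P(T_\star>t)\le C\exp(-c\log^2t)$ for $t\ge1$.*

For $a=0$, the theorem covers every initialization below every target. For $a>0$, the restriction on $\varepsilon$ is used only for the lower bound. It prevents the first few updates from necessarily crossing the target.

**Proof sketch.** Feedback of types 0 and 1 has comparable rates near the line $y=(b-1)x$. Each type pushes the policy toward its own side of this line. The race remains undecided up to height $y=Y$ with probability of order $e^{-\chi Y}$, where $\chi=1+(b-1)\gamma$. If the background then wins, answer 1 is abandoned, and answer 2 has been suppressed by the race. Feedback from answer 2 takes over only after about $e^{\kappa Y/(1+a)}$ attempts. Equating this wait with $t$ gives (4). Appendices B–D contain the full proof.

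### 4.2 What tuning can and cannot change

**Corollary 2.** *The following hold in the setting of Theorem 1(i).*

1. *For $(a,b,\kappa)=(0,2,3)$, we have $\mathbb ET_\star=\infty$ under SGD, momentum, and Adam, for all $\eta,K,B,\mu,(\omega_k),w_0$ and $p_\star>p(w_0)$.*
2. *Under SGD, every $\xi>0$ is attained.*
3. *For $(a,b,\kappa)=(0,2,5/2)$, the mean is finite under SGD and momentum at every learning rate. If $\beta_1^2<\beta_2$ and $\epsilon_{\rm A}$ is small enough, it is infinite under Adam at every learning rate.*
4. *Let the three correct answers have arbitrary feature vectors $g_0,g_1,g_2\in\mathbb R^2$. On a nonempty open subset of $\mathbb R^6$, SGD and momentum satisfy (5) with $\xi<1$, for every learning rate and all sufficiently small $\varepsilon$.*

*Proof.* In case 1, $\xi=(1+\gamma)/3\le1$. For case 2, take $a=0$, $b$ large, and $\kappa=(b^2-b+1)/\xi$. In case 3, SGD and momentum have $\xi=6/5$. As $\epsilon_{\rm A}\downarrow0$, (3) gives $\gamma\to1$, so Adam has $\xi\to4/5$.

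For case 4, both optimizers commute with orthogonal maps. When $g_0,g_1$ are independent, we may therefore write $g_0=(l,0)$, $g_1=(-bl,l')$, and $g_2=(al,-\kappa l')$ with $l,l'>0$. Rescaling the coordinates gives our policy with coordinatewise learning rates $\eta l^2$ and $\eta l'^2$. This satisfies (O1) and (O2) with $\gamma=bl^2/l'^2$. The conditions $a>0$, $b>1$, $\kappa(b-1)>1+a$, and $\xi<1$ are open, and the last two hold for large $\kappa$. ∎

The constants in (5) do depend on the learning rate and initialization. Tuning can therefore make a long delay much less likely while leaving the moment threshold unchanged.

### 4.3 From the depth of a regression to its cost

The last step of the proof needs no Markov structure. Below, $e^{-L_j}$ plays the role of the feedback rate after event $j$, and $D_j$ is the following wait. We write $\asymp$ for equality up to positive constant factors.

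**Proposition 3 (Depth determines cost).** *Let $N$ be an almost surely finite stopping time for $(\mathcal F_j)$. Let $L_j$ be adapted and bounded below by a constant for $j<N$. Let $T\le\sum_{j<N}D_j$ with $D_j\ge0$, and let $\xi>0$. Assume the following.*

1. *On $\{j<N\}$, $\mathbb E[D_j^r\mid\mathcal F_j]\le C_re^{rL_j}$ for all $r\ge1$. Also $\mathbb P(T\ge ce^{L_j}\mid\mathcal F_j)\ge c$ whenever $L_j$ is large enough.*
2. *From any visit to a layer $\{m\le L<m+1\}$, the conditional expected number of further visits before $N$ is at most $C$.*
3. *$\mathbb P(\max_{j<N}L_j\ge m)\asymp e^{-\xi m}$ as $m\to\infty$.*

*Then $\mathbb P(T>t)\asymp t^{-\xi}$.*

The proposition also applies to the Markov sign model, with $L_j=-\alpha\delta S_j$ and $S_j$ the sum of the first $j$ signs. Condition 1 holds because the waits are geometric. Appendix G of Anonymous (2027) proves that $\mathbb Ee^{-sS_j}$ decays geometrically for small $s>0$ from either initial sign, which gives condition 2. Equation (58) there is condition 3. Hence that model satisfies $\mathbb P(T_\star>t)\asymp t^{-\xi_\rho}$, as Kesten–Goldie theory would suggest.

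### 4.4 One prompt cannot produce the separation under SGD

A *finite log-linear policy* has a finite vocabulary, bounded response length, and next-token logits affine in $w$. The parameter dimension and features are arbitrary.

**Theorem 4 (Single-prompt obstruction).** *Train a finite log-linear policy on one prompt by (2) and SGD, with any $\eta>0$. Let the verifier be deterministic, binary, and nonconstant. There are $c,C>0$ such that, for all integers $J\ge1$ and all $t\ge J$,*

$$\mathbb P(T_\star>t)\le\mathbb P(N>J)+CJ\exp\bigl(-c\log^2(t/J)\bigr).\tag{6}$$

*Consequently, $\mathbb EN^r<\infty$ implies $\mathbb ET_\star^{r'}<\infty$ for all $0<r'<r$. If $N$ has an exponential tail, then $\mathbb P(T_\star>t)\le C\exp(-c\log^2t)$.*

Since $N\le T_\star$, the two variables have the same moment threshold. The order $\log^2t$ is attained.

**Corollary 5.** *The three-response policy in Proposition 2 of Anonymous (2027), trained repeatedly by the rule given there, satisfies $\mathbb P(T_\star>t)=\exp(-\Theta(\log^2t))$.*

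Thus an update can raise the expected cost of the next feedback event, as it does in that example, while the total cost keeps all its moments.

## 5 Conclusion

An exact moment threshold for delayed learning arises from GRPO itself on a solvable problem with two prompts and two parameters. The feature geometry and the direction of an isolated optimizer response determine the exponent, and the learning rate does not enter it. Under SGD, a finite log-linear policy cannot show this effect on one prompt. These results concern fixed features and constant learning rates. They do not establish how often the geometry occurs in language models, and we do not treat the boundary $\kappa(b-1)=1+a$.

# Appendix

## A Notation and Scope

Appendices B–D concern the two-prompt policy. Both parts of Theorem 1 imply $\kappa b>a$, which we assume there. Put

$$d=b-1,\qquad \sigma=\frac{\kappa}{1+a},\qquad \chi=1+d\gamma.$$

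The hypothesis of part (i) is $\sigma d>1$, and $\xi=\chi/\sigma$. We use the following functions of $w$.

| Symbol | Meaning |
|---|---|
| $r_0=-x,\quad r_1=y-bx,\quad r_2=ax-\kappa y$ | Log-rates of the three exceptional types |
| $\Lambda=\sum_ie^{r_i},\quad L=-\max_ir_i$ | Total rate and depth |
| $u=r_1-r_0=y-dx$ | Lead of type 1 over type 0 |
| $v=r_1-\max(r_0,r_2)$ | Lead of type 1 over both other types |
| $M=\min(y,dx)$ | Height reached by the race |

Let $\mathcal F_j$ be the history of the first $t_j$ attempts. An index $j$ is *live* if $j<N$, which is an $\mathcal F_j$-measurable condition. Let $W_j$ be the limit that the parameter would approach if all gradients after event $j$ were zero. It is also $\mathcal F_j$-measurable. A subscript $j$ on $x,y,\Lambda,L,u,v,M$ means evaluation at $W_j$.

Constants $c,C>0$ may change between lines. In estimates conditional on a live index, they depend on neither the history nor $w_0$. These estimates therefore also apply at stopping times.

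We will use the following **survival bound**. Suppose successive steps have conditional failure probabilities $f_l\le1-c$, with $\sum_l f_l\le C$ along every path up to its first failure. Then the probability of no failure is at least $e^{-C/c}$. Indeed, the survival indicator divided by $\prod_l(1-f_l)$ is a mean-one martingale bounded by $e^{C/c}$.

## B Feedback Events and Optimizer Memory

### B.1 Verifying the optimizer conditions

All gradients are bounded. Heavy-ball momentum has $\Omega_{n,k}=\eta\beta_1^{n-k}I$, and an isolated gradient $G$ has total displacement $\eta G/(1-\beta_1)$. This gives (O1), (O2), and $\gamma=b$. SGD is the case $\beta_1=0$.

For Adam, the diagonal entries of $\Omega_{n,k}$ are

$$\frac{\eta(1-\beta_1)\beta_1^{n-k}}{(1-\beta_1^{n+1})(\sqrt{\hat v_n}+\epsilon_{\rm A})},$$

where $\hat v_n$ is a weighted average of squared gradient coordinates. This proves (O1).

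In the situation of (O2), the two moment buffers at attempt $k+i$ are

$$\beta_1^i\bigl((1-\beta_1)G_k+O(\beta_1^\ell)\bigr),\qquad \beta_2^i\bigl((1-\beta_2)G_k^2+O(\beta_2^\ell)\bigr).$$

Their bias corrections are $1+O(\beta_1^\ell)$ and $1+O(\beta_2^\ell)$. Choose $\beta\in(\max\{\beta_1,\sqrt{\beta_2}\},1)$. The denominators are at least $\epsilon_{\rm A}$, and $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$. Hence this step differs from the $i$th term of $\eta\Psi(G_k)$, applied coordinatewise, by $O(\beta_1^i\beta^\ell)$. Summation proves (O2) and the formula in (3). Finally, $\Psi(g)$ is strictly increasing and $\Psi(g)/g$ is strictly decreasing for $g>0$, so $1<\gamma<b$.

### B.2 Pathwise effects of feedback

By (O1),

$$|w_n-W_j|\le C\beta^{n-t_j}\quad(t_j\le n<t_{j+1}),\qquad |W_{j+1}-W_j|\le C.\tag{7}$$

At a live index, $r_1,r_2\le C$. Since $\kappa r_1+r_2=-(\kappa b-a)x$, it follows that

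$$x_j\ge-C,\qquad y_j\ge-C,\qquad \Lambda_j\le C.\tag{8}$$

Let $I_j\subseteq\{0,1,2\}$ be the set of exceptional types appearing in the mixed groups of event $j$. Its gradient is a combination of the vectors $g_i$, $i\in I_j$, with coefficients in $[c,C]$, where

$$g_0=(1,0),\qquad g_1=(-b,1),\qquad g_2=(a,-\kappa).$$

Let training continue after activation, and put $\Delta_j=\sum_{n\ge k}\Omega_{n,k}G_k$ with $k=t_j-1$. By (O1), $\Delta_j$ is this gradient multiplied by a diagonal matrix with diagonal entries in $[c,C]$. Also $W_j=w_0+\sum_{l\le j}\Delta_l+O(1)$. The $\Delta_j$ are not adapted, and we use them only pathwise.

The signs of the $g_i$ give two facts. Each holds up to one additive constant over any stretch of consecutive events.

- **(M+)** While $I=\{1\}$, the quantities $r_1,u,v,y$ rise by at least $c$ per event, and $x$ does not rise.
- **(M−)** While $1\notin I$, the quantities $u,v$ fall by at least $c$ per event, and $y$ does not rise. Moreover, $r_0$ does not rise and falls by at least $c$ when $0\in I$. Likewise, $r_2$ does not fall and rises by at least $c$ when $2\in I$.

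### B.3 The law of the next event

**Lemma 6.** *At a live index $j$, the following hold conditionally on $\mathcal F_j$, with all functions evaluated at $W_j$.*

*(a) Until the next event occurs, each attempt is an event with probability $\asymp\Lambda$.*

*(b) $\mathbb P(i\in I_{j+1})\le Ce^{r_i}/\Lambda$, and the next event is a singleton of type $i$ with probability at least $ce^{r_i}/\Lambda$.*

*(c) Put $\zeta=\Lambda^{1/2}+e^{r_2-r_0}$, $\pi_1=\mu e^u/(1-\mu+\mu e^u)$, and $\pi_0=1-\pi_1$. For $i\in\{0,1\}$, with probability $\pi_i+O(\zeta)$ the next event is a singleton of type $i$ and $|W_{j+1}-W_j-s_i|\le C\zeta$.*

*Proof.* Until the next event, the parameter follows an $\mathcal F_j$-measurable path within $O(1)$ of $W_j$. By (8), each response is nonexceptional with probability at least $c$. An attempt therefore contains type $i$ with probability at most $Ce^{r_i}$, and is a singleton of type $i$ with probability at least $ce^{r_i}$. Every singleton is an event, and every event contains an exceptional response. This proves (a). Conditioning on the attempt at which the event arrives proves (b).

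Part (c) is trivial unless $\Lambda$ is small. Put $\mu_0=1-\mu$ and $\mu_1=\mu_2=\mu$. At parameter $w_n$, a singleton of type $i$ has probability $BK\mu_ie^{r_i(w_n)}(1+O(\Lambda))$. Two or more exceptional responses have probability $O(\Lambda^2)$.

Let $\ell=\lceil\Lambda^{-1/2}\rceil$. The event arrives within $\ell$ attempts with probability $O(\Lambda^{1/2})$. If it arrives later, (7) and (O2) apply with error $C\beta^\ell\le C\Lambda^{1/2}$. It is then a singleton of type $i$ with conditional probability

$$\frac{\mu_ie^{r_i}}{\sum_l\mu_le^{r_l}}+O(\Lambda^{1/2}).$$

Deleting $l=2$ from the denominator changes this by $O(e^{r_2-r_0})$. ∎

## C Trials and Excursions

### C.1 Feedback count and layer visits

An event *conforms to side $+$* if $I=\{1\}$, and *conforms to side $-$* if $1\notin I$. Lemma 6(b) gives

$$\mathbb P(\text{event }j+1\text{ does not conform to side }\pm\mid\mathcal F_j)\le Ce^{\mp v_j}.\tag{9}$$

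When $\pm v_j$ is bounded below, the same lemma bounds this probability away from one.

**Lemma 7.** *From any live index $i$, for every $m$,*

$$\mathbb E\Bigl[\sum_{i\le j<N}e^{-|v_j|}\Bigm|\mathcal F_i\Bigr]\le C,\qquad \mathbb E\bigl[\#\{i\le j<N:m\le L_j<m+1\}\bigm|\mathcal F_i\bigr]\le C.\tag{10}$$

*Moreover, $\mathbb P(N>n)\le Ce^{-cn}$ and $T_\star<\infty$ almost surely.*

*Proof.* Split the events into trials. A trial has side $+$ if it starts with $v\ge0$, and side $-$ otherwise. It *fails* at its first nonconforming event, after which a new trial starts. All trials stop at $N$.

After $l$ conforming events, (M±) gives $\pm v\ge cl-C$. By (9), the next failure probability is at most $\min\{1-c,Ce^{-cl}\}$. The survival bound shows that each trial fails with conditional probability at most $1-c$. The expected number of trials is therefore bounded. Each trial contributes at most $\sum_lCe^{-cl}$ to the first sum in (10), proving that estimate.

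Call event $j+1$ *leading* if $I_{j+1}=\{k\}$ for a type $k$ with $r_k(W_j)=-L_j$. This has conditional probability at least $c$. A trial contains at most $C$ leading events that start in a given layer. On side $+$, this follows from the rise of $r_1$ in (M+). On side $-$, it follows from the separate monotonicity of $r_0$ and $r_2$ in (M−). The failing event adds at most one. The expected number of visits to a layer is thus at most $C$ times the expected number of trials, proving the second estimate.

Now start at index zero, and let $J$ count all events in failed trials. A trial fails with probability at most $1-c$, and fails at its $l$th event with probability at most $Ce^{-cl}$. For small $s>0$, the conditional expectation of $e^{s\cdot\text{length}}\mathbf 1\{\text{failure}\}$ is therefore uniformly below one. Summing over the number of failures gives $\mathbb Ee^{sJ}<\infty$.

A trial that does not fail starts with $|W|\le C(1+J)$. Throughout it, $-C\le L\le C(1+J)$, using $L\le x$ on side $+$ and $L\le-r_2$ on side $-$. The total number of leading events before activation is therefore at most $C(1+J)$. By Azuma's inequality, the probability that $N>n$ and fewer than $cn/2$ of the first $n$ events are leading is exponentially small. This proves the tail bound for $N$. Each of the finitely many waits is finite by Lemma 6(a). ∎

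### C.2 The race gains little height away from a tie

Assume now that $\sigma d>1$. We have

$$r_2-r_0=(1+a)(x-\sigma y)=-(1+a)\bigl((\sigma-1/d)y+u/d\bigr).\tag{11}$$

Since $v=u-(r_2-r_0)_+$, (8) implies the following at live indices:

$$|u|-C\le|v|\le C(1+|u|),\qquad v<0\ \Longrightarrow\ u\le C.\tag{12}$$

Given $V$, the *excursion from $i$* consists of the live indices from $i$ through the first later index with $|v|\le V$. It runs to the last live index if there is no such return.

**Lemma 8.** *There is a constant $V$ such that, from any live index $i$ and for all $s\ge0$, the excursion reaches $M\ge M_i+s$ with conditional probability at most $Ce^{-(\chi+1)s}$.*

*Proof.* One event changes $M$ by $O(1)$, so we may assume $|v_i|>V$. Take $V$ larger than the maximal one-event change of $v$. The sign of $v$ then stays constant until the return, and we define conformity using this sign.

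On side $+$, we have $M_i=dx_i$, and conforming events do not raise $x$. On side $-$, (12) gives $M_i\ge y_i-C$, and conforming events do not raise $y$. Raising $M$ by $s$ therefore requires at least $cs-C$ nonconforming events.

We bound the probability of $n$ such events. For an integer $Q$, the probability that $n$ occur among the first $Qn$ events is at most $2^{Qn}(Ce^{-V})^n$, by (9). Suppose instead that the $n$th is event number $l+1>Qn$. Just before it,

$$|v|\ge c(l-n)-Cn-C\ge cl/2-C$$

when $Q$ is large. By (9), this case has probability at most $\sum_{l\ge Qn}Ce^{-cl/2}$. Choosing first $Q$ and then $V$ large makes both bounds decay at any prescribed exponential rate in $n$. ∎

## D The Exact Tail Exponent

Sections D.1–D.3 assume $\sigma d>1$.

### D.1 A harmonic function for the limiting race

**Lemma 9.** *There is a function $H(w)=e^{\chi y}g(u)$, with $g$ positive and continuously differentiable, such that*

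$$H(w)=\pi_0H(w+s_0)+\pi_1H(w+s_1).$$

*For every $A>0$, it satisfies $g(u)+|g'(u)|\le C_Ae^{-A|u|}$.*

*Proof.* Put

$$R_0=(1-\mu)e^{\chi y-u},\qquad R_1=\mu e^{\chi y},\qquad h_0=d\delta_0,\qquad h_1=\chi\delta_1.$$

Then $\pi_i=R_i/(R_0+R_1)$. Step $s_0$ fixes $y$ and lowers $u$ by $h_0$. Step $s_1$ raises both $\chi y$ and $u$ by $h_1$, by the definition of $\chi$. Thus $s_i$ multiplies $R_i$ by $e^{h_i}$ and fixes the other rate.

Following Rubin's construction, let $f_i$ be the density of $\sum_{k\ge0}e^{-kh_i}E_k$, where the $E_k$ are independent unit exponentials. Its characteristic function is $\prod_k(1-\mathrm ise^{-kh_i})^{-1}$. This decays faster than any power, and its logarithm has bounded derivatives of every positive order. Hence $f_i$ is a Schwartz function. It vanishes on $(-\infty,0]$, so it also vanishes to every order at zero.

Splitting off $E_0$ shows that $f_i(t)>0$ for all large $t$ and that

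$$f_i'(t)+f_i(t)=e^{h_i}f_i(e^{h_i}t).$$

Consequently, $\varphi_i(t;R)=Rf_i(Rt)$ satisfies

$$\partial_t\varphi_i(t;R)=R\bigl(\varphi_i(t;Re^{h_i})-\varphi_i(t;R)\bigr).$$

Define $H(w)=\int_0^\infty\varphi_0(t;R_0)\varphi_1(t;R_1)\,dt$. Integrating the derivative of the product gives

$$0=\sum_{i=0,1}R_i\bigl(H(w+s_i)-H(w)\bigr),$$

which is the required identity. A change of variables gives

$$g(u)=\mu\int_0^\infty f_0(t)\,f_1\!\Bigl(\frac{\mu e^u}{1-\mu}\,t\Bigr)dt>0.$$

For either choice of sign, $f_1(z)+|zf_1'(z)|\le C_Az^{\pm A}$ on $(0,\infty)$, and $\int t^{\pm A}f_0(t)\,dt<\infty$. These bounds give the stated decay. ∎

### D.2 The height of the actual race

Put $X_j=H(W_j)\mathbf 1\{j<N\}$. At a live index, Lemmas 6(c) and 9 give

$$\bigl|\mathbb E[X_{j+1}\mid\mathcal F_j]-X_j\bigr|\le C_A\,\zeta_j\,e^{\chi y_j-A|u_j|}.$$

The indicator causes no additional error. If $\Lambda_j$ is below a small constant, (7) forces $j+1$ to be live. Otherwise $\zeta_j\ge c$, and the bound follows from the size of $H$ near $W_j$.

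By (8), (11), and $r_0=(u-y)/d$, there is $\nu\in(0,\chi)$ with $\zeta\le Ce^{-\nu y+C|u|}$. Use $y\le M+|u|$ and (12), and take $A$ large. This yields

$$\bigl|\mathbb E[X_{j+1}\mid\mathcal F_j]-X_j\bigr|\le Ce^{(\chi-\nu)M_j-|v_j|},\qquad X_j\le Ce^{\chi M_j-|u_j|}.\tag{13}$$

On any fixed strip of bounded $|u|$, we also have $X_j\ge ce^{\chi M_j}$ at live indices.

**Lemma 10.** *Conditionally on any live index $i$,*

$$P(Y):=\mathbb P\Bigl(\max_{i\le j<N}M_j\ge Y\Bigr)\le Ce^{-\chi(Y-M_i)}.\tag{14}$$

*The expected sum of the absolute drifts in (13) over $i\le j<N$ is at most $Ce^{(\chi-\nu)M_i}$.*

*Proof.* It suffices to treat integers $Y>M_i$. Sums over $k$ below run over integers above the lower bound for $M-1$ supplied by (8). Let $\tau_Y$ be the first live index $j\ge i$ with $M_j\ge Y$, or $N$ if there is none.

Apply (10) at the first visit to $k\le M<k+1$. The expected total absolute drift before $\tau_Y$ is then at most

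$$\mathcal E(Y)=C\sum_{k<Y}e^{(\chi-\nu)k}P(k).$$

Call an index $j<\tau_Y$ a *$k$-tie* if $|v_j|\le V$ and $k\le M_j<k+1$. At such an index, $X_j\ge ce^{\chi k}$ by (12). Stop at the first $k$-tie or at $\tau_Y$. Optional stopping bounds the probability of a $k$-tie by

$$Ce^{-\chi k}\bigl(X_i+\mathcal E(Y)\bigr).$$

By (10), the expected number of $k$-ties obeys the same bound with a larger constant.

If height $Y$ is reached, it is reached during the excursion from $i$ or from some $k$-tie. Lemma 8 therefore gives

$$\begin{aligned}P(Y)&\le Ce^{-(\chi+1)(Y-M_i)}+C\bigl(X_i+\mathcal E(Y)\bigr)\sum_{k<Y}e^{-\chi k-(\chi+1)(Y-k)}\\&\le Ce^{-\chi Y}\bigl(e^{\chi M_i}+\mathcal E(Y)\bigr).\end{aligned}$$

Thus $z_Y=e^{\chi(Y-M_i)}P(Y)$ satisfies

$$z_Y\le C+C\sum_{k<Y}e^{-\nu k}z_k.$$

This also holds when $Y\le M_i$. Since $\sum_ke^{-\nu k}<\infty$, the discrete Gronwall inequality bounds $z_Y$ uniformly, proving (14). Substituting $P(k)\le\min\{1,Ce^{-\chi(k-M_i)}\}$ into $\mathcal E(\infty)$ proves the last assertion. ∎

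### D.3 Matching bounds for the depth

**Lemma 11.** *Under the hypotheses of Theorem 1(i), $\mathbb P(\max_{j<N}L_j\ge m)\asymp e^{-\xi m}$.*

*Proof.* **Upper bound.** Always $L\le x$. If $x>\sigma y$, then (11) gives $L\le-r_2\le\sigma y$. Hence $L\le\min(x,\sigma y)\le\sigma M+C$ at live indices. Lemma 10 gives the upper bound, since $\xi=\chi/\sigma$.

**Reaching a high tie.** Prescribe a singleton of type 1 whenever $u_j<0$, and one of type 0 whenever $u_j\ge0$. Every finite part of this sequence has positive probability. By (M±), each run of one type ends. After the first run, $|u|\le C_0$ for a fixed constant $C_0$. Moreover, $y$ never decreases, by (O1), and tends to infinity.

We check that this sequence avoids activation. During an initial run of type 1, $r_2$ does not increase and $r_1\le C-y_0/d$. During an initial run of type 0, $r_1$ does not increase and (11) gives $r_2\le C-x_0$. After the first run, all $r_i\le C-y_0/d$. The inequalities $r_1(w_0),r_2(w_0)\le\operatorname{logit}\varepsilon$ force $x_0,y_0\to\infty$ as $\varepsilon\to0$. The sequence therefore stays live when $\varepsilon\le\varepsilon_0$.

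For $a=0$ and arbitrary $\varepsilon<p_\star$, precede the sequence by $n$ singletons of type 0, with $n$ large. These do not increase $p$. After $l$ events of the following type-1 run, we have both $x\ge cn-Cl-C$ and $dx\ge y-C\ge cl-C$. Hence $x\ge c'n-C$ throughout that run. It follows that $r_1\le C-c'n$ during that run and afterwards. Also $r_2\le r_2(w_0)<\operatorname{logit}p_\star$ throughout. For large $n$, the sequence again stays live.

**Prolonging the tie.** We can thus fix a positive-probability history ending at a live index $i$ with $|u_i|\le C_0$ and $M_i$ as large as we wish. Since $X_i\ge ce^{\chi M_i}$, Lemma 10 lets us make the expected total absolute drift at most $X_i/2$. For $Y>M_i$, the process $X$ stopped at $\tau_Y$ is bounded. Therefore

$$\mathbb E[X_{\tau_Y}\mid\mathcal F_i]\ge X_i/2.$$

By (13) and (14), the outcomes with $|u_{\tau_Y}|>V'$ contribute at most $Ce^{\chi M_i-V'}$. This is at most $X_i/4$ for a large constant $V'$. Since $X_{\tau_Y}\le Ce^{\chi Y}$, with probability at least $ce^{-\chi Y}$ the process reaches a live index with

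$$y=Y+O(1),\qquad |u|\le V'.$$

**Losing the race.** From that index, require $I=\{0\}$ until $x\ge\sigma Y$. During this run, $y=Y+O(1)$, while $u$ falls and $x$ rises at a linear rate. By Lemma 6(b) and (11), each failure probability is bounded away from one and is at most

$$C\bigl(e^u+e^{(1+a)(x-\sigma Y)}\bigr).$$

These bounds have a uniformly bounded sum. The survival bound gives the whole run probability at least $c$. Throughout it, all $r_i\le C-x\le C-Y/d$, so it stays live for large $Y$. It ends with $L\ge\sigma Y-C$, which proves the lower bound. ∎

### D.4 Proofs of Proposition 3 and Theorem 1

*Proof of Proposition 3.* For an integer $m$, let $U_m$ count the visits to layer $m$ before $N$, and let $T_m$ be the sum of their waits. Condition 2 and Markov's inequality show that each additional block of a fixed number of visits has conditional probability at most $1/2$. With condition 3, this gives

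$$\mathbb P(U_m\ge k)\le Ce^{-\xi m-ck}.$$

Fix $r>\max\{1,\xi\}$. Minkowski's inequality over successive visits yields

$$\|T_m\|_r\le Ce^m\sum_{k\ge1}\mathbb P(U_m\ge k)^{1/r}\le Ce^{(1-\xi/r)m}.$$

Therefore

$$\mathbb P(T>t)\le\mathbb P\Bigl(\max_{j<N}L_j\ge\log t\Bigr)+t^{-r}\Bigl(\sum_{m\le\log t}\|T_m\|_r\Bigr)^r\le Ct^{-\xi}.$$

For the lower bound, apply condition 1 at the first $j<N$ with $L_j\ge\log(2t/c)$, and use condition 3. ∎

*Proof of Theorem 1(i).* Lemma 7 gives almost-sure activation and the tail of $N$. Apply Proposition 3 with $D_j=t_{j+1}-t_j$. Lemma 6(a) compares $D_j$ in both directions with geometric variables of mean $\asymp e^{L_j}$. When $L_j$ is large, (7) prevents activation during this wait, so $T_\star\ge D_j$. This verifies condition 1. Conditions 2 and 3 are Lemmas 7 and 11. Integrating (5) gives the moment classification, including divergence at $r=\xi$. ∎

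*Proof of Theorem 1(ii).* Here $a=0$ and

$$\kappa(r_1-r_0)+(r_2-r_0)=(1-\kappa d)x.$$

By Lemma 6(b), an event starting from $x\ge m/2$ contains type 0 with probability at most $Ce^{-cm}$. Only type 0 contributes positively to $x$. For large $m$, reaching $x\ge m$ therefore requires at least $cm$ such events. A union bound over their positions gives

$$\mathbb P\Bigl(N>m^2\ \text{ or }\ \max_{j<N}x_j\ge m\Bigr)\le Ce^{-cm^2}+(Cm^2e^{-cm})^{cm}\le Ce^{-c'm^2}.$$

Otherwise there are at most $m^2$ waits, each starting at depth below $m$. By Lemma 6(a), the probability that one of these exceeds $t/m^2$ is at most $Cm^2\exp(-ce^{-m}t/m^2)$. Take $m=\frac12\log t$. ∎

## E Single-Prompt Training

In this appendix, $w_j$ is the parameter after the $j$th event and $\theta_j=\operatorname{logit}p(w_j)$. SGD does not move between events.

### E.1 A deterministic ascent lemma

**Lemma 12.** *Fix a finite set $\mathcal G$ of vectors and $Q\ge1$. There are $c_0,m_0>0$ with the following property. Let $m\ge m_0$ and $n=\lfloor m/(2Q)\rfloor$. Suppose that sequences $w_j$, $\theta_j$, and $\lambda_{j,g}\ge0$ satisfy*

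$$w_{j+1}-w_j=\sum_{g\in\mathcal G}\lambda_{j,g}\,g,\qquad Q^{-1}\le\sum_g\lambda_{j,g}\le Q,\qquad|\theta_{j+1}-\theta_j|\le Q$$

*for $j<n$. If $-m-Q\le\theta_n\le-m$ and $\theta_0\ge\theta_n$, then*

$$\sum_{j<n}\sum_g\lambda_{j,g}\,|\langle g,w_j\rangle-\theta_j|>c_0m^2.$$

*Proof.* Otherwise there is a sequence of examples with $m\to\infty$ in which the last sum is $o(m^2)$. On $t\in[0,1]$, linearly interpolate $n^{-1}\sum_{j<nt}\lambda_{j,g}$ and $\theta_{nt}/n$. Along a subsequence they converge uniformly to Lipschitz functions $\Gamma_g$ and $\vartheta$. We have $\vartheta\le-Q$, $\vartheta(0)\ge\vartheta(1)$, and $\sum_g\Gamma_g'\ge1/Q$ almost everywhere.

Put $z=\sum_g\Gamma_g\,g$. Along a further subsequence, $\langle g,w_{\lfloor nt\rfloor}\rangle/n$ converges to

$$\ell_g(t)=\ell_g(0)+\langle g,z(t)\rangle,\qquad\ell_g(0)\in[-\infty,\infty].$$

The $o(m^2)$ bound implies $\int\min\{1,|\ell_g-\vartheta|\}\,d\Gamma_g=0$. Thus, for almost every $t$, each $g$ with $\Gamma_g'(t)>0$ satisfies $\ell_g(t)=\vartheta(t)$.

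A Lipschitz function has derivative zero almost everywhere on its zero set. These vectors therefore also satisfy $\langle g,z'(t)\rangle=\vartheta'(t)$ for almost every $t$. Multiplying by $\Gamma_g'(t)$ and summing gives

$$|z'(t)|^2=\vartheta'(t)\sum_g\Gamma_g'(t).$$

Moreover, $z'(t)\ne0$, because

$$\langle z'(t),w_{\lfloor nt\rfloor}\rangle/n\longrightarrow\vartheta(t)\sum_g\Gamma_g'(t)<0.$$

Hence $\vartheta'>0$ almost everywhere, contradicting $\vartheta(0)\ge\vartheta(1)$. ∎

### E.2 Proof of Theorem 4

Let a response $\tau$ have tokens $a_t$, prefixes $h_t$, and token features $\phi(h_t,a_t)$. For analysis, draw independent comparison tokens $a_t'\sim\pi_w(\cdot\mid h_t)$ and set

$$Z_\tau=\sum_t\bigl(\phi(h_t,a_t)-\phi(h_t,a_t')\bigr).$$

This vector takes values in a fixed finite set, and its mean is the score of $\tau$. The softmax normalizers cancel, giving

$$\langle Z_\tau,w\rangle=\log\pi_w(\tau)-\sum_t\log\pi_w(a_t'\mid h_t)+O(1).$$

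Token entropies are bounded, so $\mathbb E|\langle Z_\tau,w\rangle-\log\pi_w(\tau)|\le C$.

Let $S(\tau)\ge0$ be minus the log-probability of $\tau$ conditional on its reward. For a correct response $\tau_+$ and an incorrect response $\tau_-$,

$$\log\pi_w(\tau_+)-\log\pi_w(\tau_-)=\theta-S(\tau_+)+S(\tau_-).$$

Expression (2) is $\omega_k$ times an average of score differences over such pairs. Each SGD update therefore has the form required by Lemma 12, with $\mathcal G$ the possible values of $Z_{\tau_+}-Z_{\tau_-}$, and

$$\sum_g\lambda_{j,g}|\langle g,w_j\rangle-\theta_j|\le C(1+S_j).$$

Here $S_j$ sums $S(\tau)$ over the responses of event $j+1$. The increments of $\theta_j$ are bounded, since $\nabla\theta$ is a difference of conditional means of bounded scores.

Given the past and the reward pattern, the responses are independent draws from laws on a fixed finite set. For any such law $P$, we have $\mathbb Ee^{S/2}=\sum_\tau\sqrt{P(\tau)}\le C$. Hence $\mathbb E[e^{S_j/2}\mid\mathcal F_j]\le C$. Over any fixed window of at most $m$ events,

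$$\mathbb P\Bigl(C\sum_j(1+S_j)>c_0m^2\Bigr)\le C^me^{-cm^2}\le C'e^{-c'm^2}.$$

For large $m$, the first index with $\theta_j\le-m$ is at least $\lfloor m/(2Q)\rfloor$, and the preceding window satisfies the hypotheses of Lemma 12. A union bound gives

$$\mathbb P\Bigl(\min_{j\le J}\theta_j\le-m\Bigr)\le CJe^{-cm^2}.$$

Before activation, the event rate is at least $ce^{\theta_j}$. Therefore

$$\mathbb P(T_\star>t)\le\mathbb P(N>J)+CJe^{-cm^2}+CJ\exp(-ce^{-m}t/J).$$

Taking $m=\frac12\log(t/J)$ proves (6), with $C$ enlarged to cover bounded $t/J$. Both consequences follow by taking $J=\lfloor t^{1-s}\rfloor$ for small $s>0$. ∎

### E.3 Proof of Corollary 5

Write the two parameters of that policy as $(x,y)$, initially zero. By Appendix B.2 of Anonymous (2027),

$$\theta=\theta_0+x/10+y-\log\cosh(2y).$$

Each event adds $1/100$ to $x$. It adds $-1/10$ to $y$ with probability $(1+e^{-4y})^{-1}$, and adds $3/10$ otherwise.

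The chain $y_j$ has bounded steps and a uniform inward drift outside a bounded interval. Thus $\sup_j\mathbb Ee^{c|y_j|}<\infty$ for some $c>0$. Since $\theta_j\ge\theta_0+j/1000-3|y_j|$, the count $N$ has an exponential tail. Theorem 4 gives the upper bound.

The first $j$ events all decrease $y$ with probability at least $e^{-Cj^2}$. On this event, $\theta_i\le\theta_0-0.099\,i$ for every $i\le j$, so activation has not occurred. The next wait then exceeds $ce^{0.099j}$ with probability at least $1/2$. Taking $j$ of order $\log t$ gives the lower bound. ∎
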